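# A short convergence proof for a relaxed nonmonotone adaptive trust region method, under a condition on rejected steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that the relaxed nonmonotone adaptive trust region method of Peyghami and Ataee Tarzanagh (Comput Optim Appl 61:321–341, 2015) either stops at a stationary point or drives a subsequence of the gradients to zero. We assume a continuously differentiable objective, a compact level set, bounded model matrices and the usual sufficient reduction of the model. We also assume that the adaptive scale of the radius varies by at most a fixed factor while the iterate does not move. This last condition is absent from the published statement, but it holds automatically for the scaling rules and the matrix update used in that paper. It cannot be omitted: without it, the method can converge to a nonstationary point of a strictly convex polynomial. The proof compares the function values with their limit superior and does not accumulate predicted reductions.

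**Keywords** Trust region methods · Nonmonotone techniques · Adaptive radius · Global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust region (TR) method obtains its trial step $d_k$ as an approximate solution of

$$\min\ g_k^Td+\tfrac12 d^TB_kd\qquad\text{s.t.}\quad \|d\|\le\Delta_k, \tag{2}$$

where $B_k$ is symmetric. The classical method accepts the step if $f$ falls by at least a fixed fraction of the predicted reduction $Pred_k=-g_k^Td_k-\frac12d_k^TB_kd_k$; see [3].

Adaptive methods compute the radius from current derivative information. Shi and Guo [11] base it on the distance to the minimizer of a convexified model along a descent direction $q_k$. For monotone methods, Rieussec and Bastin [10] treat many radius rules together, through conditions that include a lower bound on every radius.

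Nonmonotone methods measure the reduction from a reference value that may exceed $f_k$. Grippo et al. [7] used the largest of several recent function values, and Deng et al. [4] brought this choice to TR methods. Zhang and Hager [12] used a weighted average, and Ahookhosh and Amini [1] used a convex combination of $f_k$ and the recent maximum; see [2] for further choices. Peyghami and Ataee Tarzanagh [9] enlarged the reference value of [1] by a summable relative perturbation and combined it with a radius of Shi–Guo type. Their main result [9, Theorem 3.1] asserts that $\liminf\|g_k\|=0$. Its proof passes through six lemmas and a corollary, including a nested induction that accumulates predicted reductions over blocks of successful iterations.

Shorter arguments exist for related methods. The standard one, due to Grippo et al. [7], shows that the recent maximum converges and then examines the steps that produce it. Kamandi and Amini [8] follow this route for a method that restarts its radius at each new point. For line searches, Grapiglia and Sachs [6] prove convergence whenever the gap between the reference value and $f_k$ tends to zero. For maximum-type rules, they rely on a separate result to show that it does. Ding et al. [5] construct a merit function for maximum-type direct search. None of these results applies directly to the method of [9], in which the recent maximum may increase and the radius carries a multiplier from one point to the next.

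Our proof needs neither a merit function nor the convergence of the function values or of their recent maximum. Suppose that the gradients stay away from zero, and let $L=\limsup f_k$. A late step accepted with a large radius lands a fixed amount below $L$. No other iteration increases $f$, because a rejection leaves the point unchanged and a small radius gives true descent. One such step therefore keeps all later values a fixed amount below $L$, which is impossible. Comparing a sufficient decrease with the limiting reference value is the idea of [7], and the fact about small radii is classical [3]. We have not seen them combined in this way.

It remains to know that steps with a large radius keep being accepted. This requires a condition, A3 below, that is not listed in [9, Theorem 3.1]. It holds if $q_k$ and $B_k$ are kept after a rejection, as in the implementation of [9]. It also holds for arbitrary admissible $q_k$ if the convexified matrices are uniformly positive definite. We show that **the published statement is false when $q_k$ is restricted only by its angle condition**, so some such hypothesis is unavoidable. In every other respect our assumptions are the same as those of [9] or weaker, and the conclusion is the same. The separate local rate result of [9] is not considered here.

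Section 2 recalls the algorithm, and Sect. 3 contains the complete proof. The counterexample is given in Sect. 4, and Sect. 5 concludes.

## 2 The algorithm

Fix $\tau\in(0,1]$. At iteration $k$, a vector $q_k\ne0$ is chosen with

$$-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|. \tag{3}$$

Let $\hat B_k$ be obtained by adding to $B_k$ the smallest nonnegative integer multiple of the identity that makes it positive definite. The *adaptive scale*, written $s_k\|q_k\|$ in [9], and the radius are

$$a_k=\frac{-g_k^Tq_k}{q_k^T\hat B_kq_k}\,\|q_k\|,\qquad \Delta_k=\min\{v_ka_k,\Delta_{\max}\}. \tag{4}$$

The trial step may be any vector with $\|d_k\|\le\Delta_k$ and

$$Pred_k\ge\theta\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\right\}, \tag{5}$$

where $\theta\in(0,1)$ is fixed and the quotient is $+\infty$ if $B_k=0$. This is the only property of the subproblem solver used in the global analysis of [9].

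Call $x_0$ and the points produced by accepted steps the *accepted points*. Let $f_{l(k)}$ be the largest value of $f$ over a window consisting of the current point and at most $M$ accepted points immediately preceding it. Given $\varepsilon_k\in[0,1]$ and $\eta_k\ge0$ with $\sum_k\eta_k\le\eta<\infty$, put

$$R_k=\varepsilon_kf_{l(k)}+(1-\varepsilon_k)f_k,\qquad T_k=R_k+\eta_k\max\{R_k,0\}. \tag{6}$$

Thus $T_k$ is the relaxed term $(1+\varphi_k)R_k$ of [9]. The acceptance ratio is

$$r_k=\frac{T_k-f(x_k+d_k)}{Pred_k}. \tag{7}$$

**Algorithm 2.1** (Peyghami and Ataee Tarzanagh [9])

**Step 0.** Choose $x_0$, a symmetric $B_0$, constants $0<\mu_2<\mu_1<1$ and $0<\sigma_0<1<\sigma_1$, and positive $v_0,v_{\max},\Delta_{\max}$. Set $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Choose $q_k$ satisfying (3), form $\Delta_k$ by (4), and compute a trial step $d_k$ satisfying (5).

**Step 3.** Set $x_{k+1}=x_k+d_k$ if $r_k\ge\mu_2$, and $x_{k+1}=x_k$ otherwise.

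**Step 4.** Set
$$v_{k+1}=\begin{cases}\min\{\sigma_1v_k,v_{\max}\},& r_k\ge\mu_1,\\ v_k,&\mu_2\le r_k<\mu_1,\\ \sigma_0v_k,& r_k<\mu_2.\end{cases}$$

**Step 5.** Choose a symmetric $B_{k+1}$, increase $k$ by one and return to Step 1.

We denote the successful iterations by $I=\{k:r_k\ge\mu_2\}$ and the unsuccessful ones by $J=\{k:r_k<\mu_2\}$.

*Remark 2.1* If Step 1 is replaced by the test $\|g_k\|<\epsilon$ with $\epsilon>0$, then Theorem 3.1 gives finite termination under the same assumptions.

## 3 Convergence analysis

We work under the following assumptions. The first two are those of [9], except that no second derivatives are required.

- **A1** The function $f$ is continuously differentiable on $\mathbb R^n$, and $\Omega=\{x: f(x)\le e^\eta|f_0|\}$ is compact.
- **A2** There is $m>0$ such that $\|B_k\|\le m$ for all $k$.
- **A3** There is $\kappa\ge1$ such that $a_j/\kappa\le a_k\le\kappa a_j$ whenever $j<k$ and the iterations $j,\dots,k-1$ are all unsuccessful.

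*Remark 3.1* Under A2, the integer shift defining $\hat B_k$ is at most $m+1$, so $\|\hat B_k\|\le2m+1$. Hence (3) and (4) give

$$a_k\ge\frac{\tau\|g_k\|}{2m+1}. \tag{8}$$

*Remark 3.2* Given A2, Assumption A3 holds in each of the following cases.

(a) *Both $q_k$ and $B_k$ are unchanged after a rejection.* Then $\kappa=1$. This covers the two choices made in [9], $q_k=-g_k$ and $q_k=-B_k^{-1}g_k$, because the BFGS update there is skipped when $x_{k+1}=x_k$.

(b) *There is $\varrho>0$ with $q_k^T\hat B_kq_k\ge\varrho\|q_k\|^2$ for all $k$.* Then $a_k\le\|g_k\|/\varrho$. Rejections do not change the gradient, so by (8) we may take $\kappa=(2m+1)/(\tau\varrho)$. A bound of this form is used, along a run of rejections, in the proof of [9, Lemma 3.2].

For the rest of the section, assume that the algorithm does not stop. The first lemma is the level set bound of [9, Lemma 3.4], with a direct proof.

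**Lemma 3.1** *For all $k$, we have $x_k\in\Omega$ and*

$$f_k\le T_k\le R_k+\eta_ke^\eta|f_0|. \tag{9}$$

*Proof* Let $F_k=\max\{|f_0|,f_1,\dots,f_k\}$. Since $f_k\le R_k\le F_k$ and $F_k\ge0$, (6) gives

$$f_k\le T_k\le R_k+\eta_kF_k\le e^{\eta_k}F_k.$$

Whether or not the step is accepted, $f_{k+1}\le T_k$. Hence $F_{k+1}\le e^{\eta_k}F_k$, and so $F_k\le e^\eta|f_0|$. Both claims follow. □

The next two lemmas concern the situation to be excluded, in which some $\delta>0$ satisfies

$$\|g_k\|\ge\delta\quad\text{for all }k. \tag{10}$$

In that situation, (5) and A2 give

$$Pred_k\ge\theta\delta\min\{\Delta_k,\delta/m\}. \tag{11}$$

We begin with the classical fact about small radii; cf. [3, Theorem 6.4.2].

**Lemma 3.2** *Let A1, A2 and (10) hold. There is $\bar\Delta\in(0,\delta/m]$ such that $\Delta_k\le\bar\Delta$ implies $k\in I$ and $f_{k+1}<f_k$.*

*Proof* The gradient is uniformly continuous on a compact neighborhood of $\Omega$. We can therefore choose $\bar\Delta\in(0,\delta/m]$ such that

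$$\|\nabla f(x+d)-\nabla f(x)\|+\tfrac12m\bar\Delta\le(1-\mu_2)\theta\delta\qquad\text{for }x\in\Omega,\ \|d\|\le\bar\Delta.$$

Let $\Delta_k\le\bar\Delta$. By the mean value theorem and (11), for some $t\in(0,1)$,

$$\begin{aligned}f(x_k+d_k)-f_k+Pred_k&=(\nabla f(x_k+td_k)-g_k)^Td_k-\tfrac12d_k^TB_kd_k\\&\le(1-\mu_2)\theta\delta\Delta_k\le(1-\mu_2)Pred_k.\end{aligned}$$

Thus $f_k-f(x_k+d_k)\ge\mu_2Pred_k>0$. Since $T_k\ge f_k$, the step is accepted. □

Assumption A3 enters only in the next lemma. As is usual for backtracking methods, we compare an accepted radius with the rejected one before it.

**Lemma 3.3** *Let A1–A3 and (10) hold. There is $\gamma\in(0,\bar\Delta]$ for which the set $S=\{k\in I:\Delta_k\ge\gamma\}$ is infinite.*

*Proof* *Case 1: $J$ is finite.* For $k\in I$ we have $v_{k+1}\ge\min\{v_k,v_{\max}\}$, so $\inf_kv_k>0$. By (4), (8) and (10), $\inf_k\Delta_k>0$, and the claim follows.

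*Case 2: $J$ is infinite.* If all iterations from some $j$ onward were unsuccessful, A3 would give $\Delta_k\le\sigma_0^{k-j}v_j\kappa a_j\to0$, contradicting Lemma 3.2. Hence infinitely many $k\in I$ have $k-1\in J$. For each of them, $v_k=\sigma_0v_{k-1}$ and $a_k\ge a_{k-1}/\kappa$, while $\Delta_{k-1}>\bar\Delta$ by Lemma 3.2. Therefore

$$\Delta_k\ge\frac{\sigma_0}{\kappa}\Delta_{k-1}>\frac{\sigma_0}{\kappa}\bar\Delta=:\gamma.\qquad\square$$

**Theorem 3.1** *Under A1–A3, Algorithm 2.1 either stops at a stationary point of (1) or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* If neither alternative holds, then (10) holds for some $\delta>0$. Take $\gamma$ and $S$ from Lemma 3.3, and put

$$L=\limsup_{k\to\infty}f_k,\qquad c=\tfrac12\mu_2\theta\delta\gamma>0.$$

The number $L$ is finite because the iterates lie in $\Omega$. Since $I$ is infinite, each accepted point eventually leaves the window, so $\limsup R_k\le\limsup f_{l(k)}\le L$. By (9) and $\eta_k\to0$, we can choose $K\in S$ such that $T_k\le L+c$ for all $k\ge K$.

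Let $k\ge K$. If $k\in S$, then (7) and (11) give

$$f_{k+1}\le T_k-\mu_2Pred_k\le(L+c)-2c=L-c.$$

If $k\notin S$, then either the step is rejected or $\Delta_k<\gamma\le\bar\Delta$ and Lemma 3.2 applies. In both cases,

$$f_{k+1}\le f_k.$$

As $K\in S$, it follows that $f_k\le L-c$ for every $k>K$. This contradicts the definition of $L$. □

*Remark 3.3* Only two properties of $R_k$ were used: $f_k\le R_k\le\max_{j\le k}f_j$, and $\limsup R_k\le\limsup f_k$ when $I$ is infinite. Under A1–A3, the theorem therefore also holds for windows of unbounded length, provided that each accepted point eventually leaves the window for good when $I$ is infinite.

It holds as well for $R_k=\max\{f_k,C_k\}$, where $C_k$ is the average of Zhang and Hager [12]. Indeed, $C_k$ is a convex combination of $f_0,\dots,f_k$ with nondecreasing weights. The first $N$ weights thus sum to at most $N/(k+1)$, and both properties follow.

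## 4 A counterexample without Assumption A3

This section is not needed for the proof above. It shows that A3 cannot be deleted, even with exact subproblem solutions and the BFGS rule of [9]. With $s=x_{k+1}-x_k$ and $y=g_{k+1}-g_k$, that rule is

$$B_{k+1}=B_k+\frac{yy^T}{s^Ty}-\frac{B_kss^TB_k}{s^TB_ks}\quad\text{if }s^Ty>0,\qquad B_{k+1}=B_k\quad\text{otherwise}. \tag{12}$$

We take $\tau=\theta=\frac12$ and $v_0=1$, and allow any $M$ and $\varepsilon_k$. The other parameters are those of the experiments in [9]:

$$\mu_1=0.9,\quad\mu_2=0.1,\quad\sigma_0=\tfrac18,\quad\sigma_1=6,\quad v_{\max}=10^5,\quad\Delta_{\max}=100,$$

with $\eta_0=10^4$ and $\eta_k=10^3/k^2$ for $k\ge1$.

**Proposition 4.1** *Let $f(\xi,\zeta)=\xi^4-\xi+200\zeta^2$. There are $x_0$, $B_0$ and vectors $q_k$ satisfying (3) for which Algorithm 2.1, with these parameters, exact solutions of (2) and the update (12), satisfies A1 and A2 but has $x_k\to(0,0)$ and $\|g_k\|>1$ for all $k$.*

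*Proof* The function is smooth and coercive, so A1 holds. Put

$$t_j=10^{-2}\left(\tfrac34\right)^j,\qquad G_j=1+4t_j^3,\qquad b_j=\tfrac{148}{9}t_j^2.$$

Then $1<G_j<1.001$ and $G_j/b_j>1/(17t_j^2)>500$. We arrange by induction that

$$x_{2j}=(-t_j,0),\qquad B_{2j}=\operatorname{diag}(b_j,400),\qquad v_{2j}=100t_j. \tag{13}$$

For $j=0$, this defines the initial data.

At the point and matrix in (13), the gradient is $(-G_j,0)$ and $\hat B=B$. Since $G_j/b_j>\Delta_{\max}$, the solution of (2) for any radius $\Delta\le\Delta_{\max}$ is $(\Delta,0)$. Its predicted reduction lies between $\frac12G_j\Delta$ and $G_j\Delta$, so (5) holds. For $0\le\phi\le\pi/3$, the vector $q=(\cos\phi,\sin\phi)$ satisfies (3) and gives the scale

$$A_j(\phi)=\frac{G_j\cos\phi}{b_j\cos^2\phi+400\sin^2\phi}.$$

Here $A_j(0)=G_j/b_j>500$ and $A_j(\pi/3)<G_j/600<1/400$.

*Iteration $2j$.* By continuity, choose $\phi$ with $A_j(\phi)=1/400$. Then $\Delta_{2j}=t_j/4$, and the trial point is $(-t_{j+1},0)$. Since $f(-t,0)=t^4+t$, the objective falls by more than $\Delta_{2j}$. Hence $r_{2j}>1/G_j>\mu_1$. The step is accepted, and $v_{2j+1}=600t_j=800t_{j+1}$. Moreover,

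$$s=(t_j/4,\,0),\qquad y=\left(\tfrac{37}{16}t_j^3,\,0\right)=b_{j+1}s,$$

so (12) gives $B_{2j+1}=\operatorname{diag}(b_{j+1},400)$.

*Iteration $2j+1$.* Choose $\phi=0$. Then $v_{2j+1}a_{2j+1}>800/(17t_{j+1})>100$, so the radius is $100$. The trial point is $(100-t_{j+1},0)$, where $f>99^4-100>10^7$. The values at all iterates so far lie in $(0,f_0]$, so $T_{2j+1}\le(1+10^4)f_0<101$. The step is rejected, the point and matrix are kept, and $v_{2j+2}=100t_{j+1}$.

This proves (13) for all $j$. Thus $\|B_k\|=400$ and $\|g_k\|>1$ for all $k$, and $x_k\to(0,0)$. □

*Remark 4.1* The last step in the proof of [9, Theorem 3.1] deduces, from good ratios along a subsequence, that $v_k$ is bounded away from zero along that subsequence. This overlooks the rejections in between. In the example, $r_{2j}>\mu_1$ for every $j$, and yet $v_{2j}\to0$.

## 5 Conclusions

Under A1–A3, global convergence of the method of [9] follows from one observation: if the gradients stayed away from zero, a single late step accepted with a large radius would hold all later function values a fixed amount below their limit superior. This replaces the blockwise accumulation of predicted reductions, and it needs neither second derivatives nor a bound on the window length. Assumption A3 cannot be deleted, but it is met simply by keeping $q_k$ and $B_k$ after a rejected step.

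## References

1. Ahookhosh, M., Amini, K.: An efficient nonmonotone trust-region method for unconstrained optimization. Numer. Algorithms **59**, 523–540 (2012)
2. Ahookhosh, M., Ghaderi, S.: Two globally convergent nonmonotone trust-region methods for unconstrained optimization. arXiv:1501.02011 (2015)
3. Conn, A.R., Gould, N.I.M., Toint, Ph.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
4. Deng, N.Y., Xiao, Y., Zhou, F.J.: Nonmonotonic trust region algorithm. J. Optim. Theory Appl. **76**, 259–285 (1993)
5. Ding, A., Tran, T.H., Vicente, L.N.: Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567 (2026)
6. Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. arXiv:1911.06072 (2019)
7. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
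8. Kamandi, A., Amini, K.: A new nonmonotone adaptive trust region algorithm. Appl. Math. **67**, 233–250 (2022); arXiv:1902.06209
9. Peyghami, M.R., Ataee Tarzanagh, D.: A relaxed nonmonotone adaptive trust region method for solving unconstrained optimization problems. Comput. Optim. Appl. **61**, 321–341 (2015)
10. Rieussec, J., Bastin, F.: Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202 (2026)
11. Shi, Z.J., Guo, J.H.: A new trust region method for unconstrained optimization. J. Comput. Appl. Math. **213**, 509–520 (2008)
12. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**, 1043–1056 (2004)
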